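# Computing the Distribution Function of a Conditional Expectation via Monte Carlo: Minimax Rates for a Fixed Number of Sampling Stages

Claude

*Autonomous unpublished manuscript*

A nested simulation of $\mathbb P(\mathbb E(X|Z)\le x)$ can use pilot runs to decide where to sample next. For every fixed number $r$ of sampling stages, we determine the order of the smallest worst-case root mean square error attainable with expected budget $c$. The worst case is taken over models with a known bound on the conditional variance and an arbitrary prescribed bound on the mass of $\mathbb E(X|Z)$ near $x$. The answer is an explicit integral, which gives a necessary and sufficient condition for the canonical rate $c^{-1/2}$. If the bound on the mass within distance $y$ of $x$ is of order $y^a$, one stage attains this rate exactly when $a>2$, and two stages exactly when $a>\sqrt5-1$. For $a=1$, the optimal rates are $c^{-1/3},c^{-3/7},c^{-7/15},\ldots$, and $\log_2\log c-O(1)$ stages are necessary and sufficient to match unrestricted sequential sampling up to a constant. When the bound on the mass is unknown, the worst-case loss in accuracy, at fixed high confidence, is a factor of exact order $\sqrt{\log c}$ for each fixed $r\ge2$.

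Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Conditional expectation, nested simulation, pilot runs, multilevel Monte Carlo, minimax rates

## 1. INTRODUCTION

Suppose that we can simulate a discrete random element $Z$, and can simulate a real random variable $X$ given any value of $Z$. This article concerns the cost of computing

$$\alpha=\mathbb P(\mathbb E(X|Z)\le x).$$

In risk management, $Z$ is a market scenario and $\mathbb E(X|Z)$ is the value of a portfolio. In performance analysis, $Z$ is an uncertain parameter and $\alpha$ is the probability that a design meets its target.

Lee and Glynn [2003] showed that the problem is governed by the large deviations rate $\eta(z)$ at which outcome $z$ is placed on the correct side of $x$. For light tails and rates bounded away from zero, they obtain an error of order $(\log c/c)^{1/2}$ from a budget $c$. Inner sample sizes proportional to $1/\eta(z)$ give the order $(\nu\log c/c)^{1/2}$, where $\nu=\mathbb E[1/\eta(Z)]$. Since the rates are unknown, they suggest a pilot run followed by production runs. They leave open the treatment of heavy tails, of rates that accumulate at zero, and of unknown rates.

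Their suggestion raises a basic question: how much can one pilot run achieve, and how much does each further one add? The question matters when simulations are submitted in large parallel batches, because each decision must wait for the previous batch.

Later work treats the two extremes. With sample sizes fixed in advance and a smooth density, Gordy and Juneja [2010] obtain the rate $c^{-1/3}$, which multilevel sampling improves to $c^{-2/5}$ [Giles and Haji-Ali 2019]. With a number of decisions that grows with $c$, Broadie et al. [2011] obtain nearly $c^{-2/5}$, and Giles and Haji-Ali [2019] obtain $c^{-1/2}\log c$ under bounded-density and moment conditions; see also Haji-Ali et al. [2022]. Nonadaptive and fully adaptive sampling are compared by Lee and Valiant [2021] for coins whose biases are separated from the threshold, by Wang et al. [2022] for quantiles and related functionals, and by Nguyen [2027] for convex penalties. Bounded numbers of stages have been studied in bandit problems, where $\log\log c$ stages and exponents involving $2^r$ also occur [Perchet et al. 2016; Gao et al. 2019]. We know of no earlier optimal rates for $\alpha$ between the two extremes.

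We assume a known bound on the conditional variance, and no higher moments. The rates may accumulate at zero in any manner, subject to a prescribed bound $F$ on their distribution function. Our main result, Theorem 2.1, gives the minimax error for every $F$ and every number $r$ of stages, up to a factor $O(\sqrt{1+\log r})$. Its lower bound holds already for Gaussian models with finitely many equally likely outcomes, whose number may grow with $c$.

Section 2 states this theorem and constructs the estimator. Section 3 proves the lower bound, and Section 4 works out examples. Section 5 treats unknown $F$. Among other things, it shows that a single stage, with no knowledge of the rates, attains the order $(\nu\log c/c)^{1/2}$ in probability, with $\eta$ defined through the variance bound. Section 6 lists open issues.

## 2. ESTIMATION METHODOLOGY WITH A KNOWN BOUND ON THE RATES

The letters $K$ and $\kappa$ denote positive universal constants that may change from line to line. Subscripts indicate dependence on parameters.

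Let $\mu(z)=\mathbb E(X|Z=z)$, let $d(z)$ be the point of $[-1,1]$ nearest to $(\mu(z)-x)/\sqrt2$, and put $\eta(z)=d(z)^2$. For a Gaussian conditional law with unit variance, this is the rate of Lee and Glynn, capped at one. Let $F$ be the distribution function of any probability measure on $(0,1]$. The class $\mathcal M(F)$ consists of the models satisfying:

A1. $\operatorname{Var}(X|Z=z)\le1$ for all $z$;

A2. $\mathbb P(\eta(Z)\le t)\le F(t)$ for all $t\ge0$.

Any other known variance bound, even one depending on $z$, reduces to A1 by rescaling $X-x$. Our upper bounds do not use the discreteness of $Z$.

An *$r$-stage procedure* may randomize and may draw copies of $Z$ at any time. It requests conditional samples in at most $r$ batches. A batch is a finite list of outcomes and sample sizes, chosen using everything observed before that batch. Each draw of $Z$ or $X$ costs one unit. Let $e_r(c,F)$ be the infimum of the worst-case root mean square error over $\mathcal M(F)$, among $r$-stage procedures whose expected cost is at most $c$ throughout $\mathcal M(F)$.

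To anticipate the answer, put

$$\phi(m)=\int e^{-mt}\,F(dt).$$

By A2, $\mathbb E e^{-m\eta(Z)}\le\phi(m)$. Roughly, a fraction $\phi(m)$ of the outcomes remains in doubt after $m$ samples each. A *schedule* is a real sequence $0=m_0\le m_1\le\cdots\le m_r$. If only doubtful outcomes are advanced from $m_{j-1}$ to $m_j$ samples, the least cost of reaching $m$ is

$$C_r(m)=\min_{m_r=m}\ \sum_{j=1}^r(m_j-m_{j-1})\phi(m_{j-1}). \tag{1}$$

This is the smallest upper Riemann sum for $\int_0^m\phi$ with $r$ rectangles. It is an infimum of integrals of positive nonincreasing step functions, so it is concave and nondecreasing in $m$. Since $-\phi'\le\phi$,

$$1-\phi(m)\le\int_0^m\phi\le C_r(m)\le m.$$

A schedule of cost $s$ satisfies $m_j\phi(m_{j-1})\le s$ for each $j$. Hence $C_r$ is unbounded and has a convex inverse $M_r$, with $M_r(4s)\ge4M_r(s)$. Induction on $j$ also shows that, for any schedule $(l_j)$,

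$$l_j\phi(l_{j-1})\ge s\ \text{ for all }j\quad\Longrightarrow\quad l_r\ge M_r(s). \tag{2}$$

The fraction left in doubt at cost $s$ per outcome is

$$u_r(s)=\phi(M_r(s)).$$

Thus $u_1=\phi$. In general, write $g_s(u)=\phi(s/u)$. Then (2) and the schedule $m_j=s/(r\phi(m_{j-1}))$ bound $u_r$ by $r$-fold iterates:

$$g_s^{\circ r}(1)\le u_r(s)\le g_{s/r}^{\circ r}(1). \tag{3}$$

A budget $c$ pays for $c/s$ outcomes, of which about $cu_r(s)/s$ remain in doubt. The useful range of $s$ therefore ends at the unique root $s_c$ of $s=cu_r(s)$. Define

$$J(s)=\int_0^s\sqrt{u_r(y)/y}\,dy,\qquad R_r(c)=\frac{J(s_c)}{\sqrt c}.$$

Because $u_r$ decreases and $u_r(s)\ge1-s$, we have, for $c\ge1$,

$$J(s)\ge2\sqrt{su_r(s)},\qquad s_c\ge\tfrac12,\qquad J(s_c)\ge1. \tag{4}$$

**THEOREM 2.1.** *For every $F$, every integer $r\ge1$, and every $c\ge1$,*

$$\kappa R_r(c)\le e_r(c,F)\le K\sqrt{1+\log r}\;R_r(c).$$

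*The lower bound remains valid if the class is restricted to models in which $Z$ is uniform on a known finite set, of arbitrary size, and the conditional laws are Gaussian with unit variance. In particular, for fixed $r$ and $F$, $e_r(c,F)=O(c^{-1/2})$ if and only if*

$$\int_1^\infty\sqrt{u_r(s)/s}\,ds<\infty.$$

The last assertion follows from the first because $s_c\to\infty$. The rest of this section proves the upper bound.

The estimator is a multilevel sum [Giles 2008]. Outcomes that appear settled are dropped at random, and the survivors are reweighted. Such reweighting is standard; see Rhee and Glynn [2015] and, following pilot samples, Nguyen [2027]. Our task is to control the weights over all stages.

Lemma 1 in the Appendix provides an estimator $\hat d$, based on $n$ conditional samples, such that under A1

$$\mathbb P(|\hat d-d(z)|\ge y)\le6e^{-ny^2/128},\qquad y\ge0. \tag{5}$$

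We use it in two ways, always with fresh samples. Until the end of Proposition 2.2, bounds involving $\eta=\eta(z)$ are conditional on $Z=z$.

A *label* of size $l\in\{1,2,4,\ldots\}$ is $S(l)=I(\hat d\le0)$, computed from $2560\,l$ samples. Put $S(0)=0$, $\chi=I(\mu(Z)\le x)$, and $a(l)=\mathbb ES(l)$, the last expectation being unconditional. By (5),

$$\mathbb P(S(l)\ne\chi)\le6e^{-20l\eta},\qquad |a(l)-\alpha|\le6\phi(l). \tag{6}$$

Put $\lambda_j=1+\log(r-j+1)$. A *screen* of size $l$ at stage $j<r$ computes $\hat d$ from $\lceil1024\lambda_jl\rceil$ samples and retains the outcome with probability

$$\rho=\min\{1,\exp(1-2l\hat d^{\,2})\}.$$

The variable $\xi=4l(\hat d-d)^2$ satisfies $\mathbb P(\xi\ge t)\le6e^{-2\lambda_jt}$. Integrating this bound gives $\mathbb Ee^{(\xi-1)^+}\le1+(r-j+1)^{-2}$. Since $l\eta-\xi/2\le2l\hat d^{\,2}\le4l\eta+\xi$, it follows that

$$\mathbb E\rho\le6e^{-l\eta},\qquad \mathbb E\rho^{-1}\le\bigl(1+(r-j+1)^{-2}\bigr)e^{4l\eta}. \tag{7}$$

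Now take a schedule $(l_j)$ with values in $\{0,1,2,4,\ldots\}$, and call stage $j$ *active* if $l_j>l_{j-1}$. A *replication* first draws $Z$. At each active stage $j$ that it reaches, it computes labels for all powers of two in $(l_{j-1},l_j]$. If $j<r$, it also undergoes a screen of size $l_j$. The stage costs at most $K\lambda_jl_j$ draws.

Let $w_0=1$. For $j<r$, let $w_j$ be zero if the replication has been dropped by the end of stage $j$, and otherwise the product of its values of $1/\rho$ so far. For a *base* $b\in\{0,1,2,4,\ldots\}$, the output is

$$D=\sum_{j=1}^rw_{j-1}\{S(l_j\vee b)-S(l_{j-1}\vee b)\}.$$

Terms with $l_j\le b$ or $w_{j-1}=0$ vanish, and the other terms use only labels that have been computed.

**PROPOSITION 2.2.** *Assume A1 and A2. A replication survives stage $j<r$ with probability at most $6\phi(l_j)$, and*

$$\mathbb ED=a(l_r\vee b)-a(b),\qquad \mathbb ED^2\le126\,\phi(b),\qquad \mathbb P(D\ne0)\le6(r+1)\phi(b).$$

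PROOF. The survival bound follows from (7), applied to the latest screen. Condition on $Z$, and regard all labels as defined whether or not they are computed. The weights form a martingale of mean one that is independent of the labels. This gives $\mathbb ED$.

The active sizes are distinct powers of two, and $\prod_{n\ge2}(1+n^{-2})<2$. Hence (7) gives $A_j:=\mathbb Ew_j^2\le2e^{8l_j\eta}$. Put $\epsilon_j=S(l_j\vee b)-\chi$. By (6), $\mathbb E\epsilon_j^2\le6e^{-b\eta}e^{-16l_j\eta}$. Summation by parts yields

$$D=w_{r-1}\epsilon_r-\epsilon_0-\sum_{j=1}^{r-1}(w_j-w_{j-1})\epsilon_j.$$

The first two terms have second moments at most $12e^{-b\eta}$ and $6e^{-b\eta}$. By orthogonality of martingale increments, the sum has second moment

$$\sum_{j=1}^{r-1}(A_j-A_{j-1})\mathbb E\epsilon_j^2\le24e^{-b\eta}\sum_{j=1}^{r-1}\frac{A_j-A_{j-1}}{A_j^2}\le24e^{-b\eta}.$$

So $\mathbb E(D^2|Z)\le126e^{-b\eta}$. Finally, $D=0$ unless some $\epsilon_j\ne0$. Averaging over $Z$ completes the proof. □

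Define the *weighted cost* of a schedule by inserting the factor $\lambda_j$ in the $j$th term of (1). Let $\Lambda$ be a number such that each $m\ge1$ is the endpoint of a schedule with weighted cost at most $\Lambda C_r(m)$. We can always take $\Lambda=1+\log r$.

We round a schedule by setting $l_j=0$ if $m_j\le1/2$, and otherwise taking the least power of two that is at least $m_j$. Then

$$\sum_{j\text{ active}}\lambda_jl_j\phi(l_{j-1})\le7\sum_{j=1}^r\lambda_j(m_j-m_{j-1})\phi(m_{j-1}). \tag{8}$$

Indeed, the sum on the right is the integral of a nonincreasing step function. For active $j$, the intervals $(l_j/4,l_j/2)$ are disjoint, and the $j$th lies below $m_j$. On it, the step function is at least $\lambda_j\phi(m_{j-1})\ge e^{-1/2}\lambda_j\phi(l_{j-1})$. Since $4e^{1/2}<7$, (8) follows.

By (8) and the survival bound, a rounded schedule with $m_r\ge1$ has expected cost per replication at most $K_0$ times its original weighted cost. Here $K_0\ge1$ is universal.

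**Algorithm 2.1**

Step 0. *Initialization.* Input $F$, $r$, and $c$. Set $B=c/(3K_0\Lambda)$. If $B<1$, return zero.

Step 1. *Choose the levels.* Set $v_{-1}=1$ and $v_k=u_r(4^k)$ for $k\ge0$. Let $L$ be the largest integer with $4^L\le Bv_{L-1}$. Set

$$\Sigma=\sum_{k=0}^L2^k\sqrt{v_{k-1}},\qquad n_k=\bigl\lceil B2^{-k}\sqrt{v_{k-1}}/\Sigma\bigr\rceil.$$

Step 2. *Simulate.* For $0\le k\le L$, round a schedule with endpoint $M_r(4^k)$ and weighted cost at most $\Lambda4^k$. Run $n_k$ independent replications. Their base is the rounded endpoint of level $k-1$, or zero if $k=0$. All levels share the same $r$ batches.

Step 3. *Estimate.* Return the sum over $k$ of the average output at level $k$.

PROOF OF THE UPPER BOUND IN THEOREM 2.1. Suppose $B\ge1$. The expected cost is at most $K_0\Lambda\sum_kn_k4^k\le3K_0\Lambda B=c$. The level means telescope, so (6) and Proposition 2.2 bound the mean square error by

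$$36v_L^2+126\Sigma^2/B.$$

Maximality of $L$ gives $v_L^2\le4^{L+1}v_L/B\le4\Sigma^2/B$. For $1\le k\le L$, we have $4^{k-1}\le s_c$ and

$$2^k\sqrt{v_{k-1}}\le2\{J(4^{k-1})-J(4^{k-2})\}.$$

Thus $\Sigma\le1+2J(s_c)\le3J(s_c)$, and

$$e_r(c,F)\le K\sqrt\Lambda\,R_r(c). \tag{9}$$

If $B<1$, (9) holds because the error is at most one and $R_r(c)\ge c^{-1/2}$. □

## 3. A LOWER BOUND FOR ALL STAGED PROCEDURES

Take $x=0$. We draw the conditional means from a prior and perturb their signs at many scales. The reduction to the samples from one outcome follows Lee and Valiant [2021]. Multiscale alternatives, and an inequality like Lemma 2 of the Appendix, appear in Nguyen [2027], who credits related work of Dewasurendra. The restriction to $r$ stages enters through (12) below.

We first select the scales. Put $s_0=C_r(1)\in[1/2,1]$, and define

$$T_k=M_r(4^ks_0),\qquad f_k=F(1/T_k).$$

Then $T_0=f_0=1$, $T_{k+1}\ge4T_k$, and $f_k\le e\phi(T_k)$.

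**PROPOSITION 3.1.** *There is a finite set $\mathcal K$ of nonnegative integers such that*

$$\sum_{k\in\mathcal K}2^k\sqrt{f_k}\ge J(s_c)/112 \tag{10}$$

*and, for every $k\in\mathcal K$,*

$$2^k\le40\sqrt{cf_k},\qquad \sum_{i\in\mathcal K,\ i\ge k}\sqrt{f_i}\le3\sqrt{f_k}. \tag{11}$$

PROOF. Let $L$ be the largest integer with $4^L\le2s_c$. Put

$$V=\sum_{k=0}^L2^k\sqrt{\phi(T_k)},\qquad \Phi=\sum_{k=0}^L2^k\sqrt{f_k}\ge1.$$

Splitting the integral at the points $4^ks_0$ gives $J(s_c)\le2+2V$. Splitting the integral that defines $\phi$ at $1/T_k$ gives $\phi(T_{k+1})\le f_k+e^{-3}\phi(T_k)$. Hence $V\le1+2\Phi+V/2$, and so $J(s_c)\le14\Phi$.

Discard the indices $k\le L$ that violate the first inequality in (11). By (4), they contribute at most $\sum_{k\le L}4^k/(40\sqrt c)\le J(s_c)/30$ to $\Phi$. At least $J(s_c)/28$ remains.

Group the remaining indices according to the interval $(4^{-g-1},4^{-g}]$ containing $f_k$, and retain the largest index of each group. This loses at most a factor of four, which gives (10). Summing over the subsequent groups gives the second inequality in (11). □

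In the rest of this section, sums over $k$ range over $\mathcal K$. For $\delta\in(0,1/80]$, to be chosen later, put

$$\theta_k=\sqrt{2/T_k},\qquad q_k=f_k/12,\qquad h_k=\delta2^k/\sqrt{cf_k}\le\tfrac12.$$

Then $q_kh_k^2=\zeta C_r(T_k)$, where $\zeta=\delta^2/(12cs_0)$. Also $\sum q_k\le1/4$, by (11). For $\omega\in[0,1]$, define a prior $\Pi_\omega$ for a conditional mean $\theta$ as follows:

(a) the points $\pm\theta_k$ receive masses $q_k(1\pm\omega h_k)/2$;

(b) with probability $1/2$, $\theta=\pm\sqrt{2t}$ with a fair sign, where $t$ is drawn from $F$ and rounded up to a multiple of $1/\lceil40c\rceil$;

(c) the remaining mass is divided equally between $\pm\sqrt2$.

This prior has finite support. By (11), $\Pi_\omega(\theta^2/2\le t)\le3F(t)/4$ for $t<1$.

Consider independent $\mathrm N(\theta,1)$ observations from one outcome, with partial sums $Y_m$. Write $\mathbb E_\omega$ for expectation under the prior and $\mathbb E_*$ for expectation when $\theta=0$. The likelihood ratio of the first $m$ observations is

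$$\mathcal L_\omega(m)=\int e^{\theta Y_m-m\theta^2/2}\,\Pi_\omega(d\theta),$$

and its derivative in $\omega$ is

$$G(m)=\sum_kq_kh_k\sinh(\theta_kY_m)e^{-m/T_k}.$$

**PROPOSITION 3.2.** *Let $0=\tau_0\le\cdots\le\tau_r=\tau\le20c$ be sample sizes such that $\tau_j$ is determined by the first $\tau_{j-1}$ observations. Then*

$$\mathbb E_\omega\tau\ge\tfrac14\mathbb E_*C_r(\tau), \tag{12}$$

$$\mathbb E_*\bigl[G(\tau)^2/\mathcal L_\omega(\tau)\bigr]\le K\zeta\,\mathbb E_*C_r(\tau). \tag{13}$$

PROOF. Since $\cosh\ge1$, part (b) of the prior gives $\mathcal L_\omega(m)\ge\phi(m)/4$ for $m\le20c$, whatever the observations. The size of each batch is known before the batch is drawn, so

$$\mathbb E_\omega\tau=\sum_j\mathbb E_*[(\tau_j-\tau_{j-1})\mathcal L_\omega(\tau_{j-1})]\ge\tfrac14\mathbb E_*\sum_j(\tau_j-\tau_{j-1})\phi(\tau_{j-1}).$$

On every path, the last sum is at least $C_r(\tau)$. This proves (12).

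For (13), we may assume $\tau\ge1$, since the event $\tau=0$ is decided before any observation. Embed $Y$ in a Brownian motion, and put $W_m=Y_m/\sqrt m$. Write $G(\tau)=G_1+G_2$, where $G_1$ contains the terms with $T_k\le\tau$. It suffices to prove (13) for each part.

Let $H_k(m)=\cosh(\theta_kY_m)e^{-m/T_k}$, which is a martingale when $\theta=0$. Since $\mathcal L_\omega\ge\frac12\sum q_kH_k$, the Cauchy–Schwarz inequality gives

$$G_1^2/\mathcal L_\omega(\tau)\le2\zeta\sum_kC_r(T_k)I(\tau\ge T_k)H_k(\tau).$$

By optional stopping, and Lemma 2 applied to $\tau\wedge T_k$ with $p=2$,

$$\mathbb E_*[I(\tau\ge T_k)H_k(\tau)]=\mathbb E_*[I(\tau\ge T_k)H_k(T_k)]\le K\,\mathbb E_*\min(1,\tau/T_k)^2.$$

Both $T_k$ and $C_r(T_k)$ grow at least fourfold with $k$, while $C_r(m)/m$ is nonincreasing. Therefore

$$\sum_kC_r(T_k)\min(1,\tau/T_k)^2\le\tfrac83C_r(\tau),$$

which proves the bound for $G_1$.

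For $G_2$, let $\gamma(y)=C_r(T_k)/T_k$ for the least $k\in\mathcal K$ with $T_k>y$, and let $\gamma(y)=0$ if there is none. This function is nonincreasing, so $\gamma(y)=\sum_k\gamma_kI(y<T_k)$ for some $\gamma_k\ge0$. If $T_k>\tau$, convexity gives

$$|\sinh(\theta_kY_\tau)|\le\sqrt{\tau/T_k}\,\sinh(\sqrt2|W_\tau|).$$

Also, $\sum_{T_k>\tau}\sqrt{q_k}\le K\sqrt{\phi(\tau)}$ by (11). Since $\mathcal L_\omega(\tau)\ge\phi(\tau)/4$, we obtain

$$G_2^2/\mathcal L_\omega(\tau)\le K\zeta\,\tau\gamma(\tau)\cosh(3W_\tau)\le K\zeta\sum_k\gamma_k(\tau\wedge T_k)\cosh(3W_{\tau\wedge T_k}).$$

Lemma 2 with $p=1$ bounds the expectation by $K\zeta\,\mathbb E_*\int_0^\tau\gamma$. Finally,

$$\int_0^\tau\gamma\le\sum_{T_k\le\tau}C_r(T_k)+\tau\gamma(\tau)\le\tfrac73C_r(\tau).\qquad\square$$

PROOF OF THE LOWER BOUND IN THEOREM 2.1. Given a procedure, *cap* it by stopping before any batch that would bring the number of conditional samples above $20c$. On each model in the class, this changes the output with probability at most $1/20$.

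Let $Z$ be uniform on $\{1,\ldots,n\}$, with conditional means drawn independently from $\Pi_\omega$. Draws of $Z$ are then merely auxiliary randomness. Relative to the model with all means zero, the likelihood ratio of the capped run is $\prod_i\mathcal L_{\omega,i}(\tau^i)$, where $\tau^i$ is the sample size at outcome $i$. Its logarithmic derivative is

$$\sum_iG_i(\tau^i)/\mathcal L_{\omega,i}(\tau^i),$$

where $G_i$ now denotes $G$ at outcome $i$.

Reveal the observations one at a time. The summands are bounded martingales starting at zero, and each observation changes only one of them. They are therefore orthogonal.

Condition on the auxiliary randomness and on the entire sample sequences of the outcomes other than $i$. The procedure then samples $i$ by a rule of the kind in Proposition 3.2. By (12) and (13), the $i$th summand has second moment at most $K\zeta\mathbb E_\omega\tau^i$. The Fisher information thus satisfies

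$$\mathcal I(\omega)\le K\zeta\cdot20c\le K\delta^2.$$

The total variation distance between the runs at $\omega=0$ and $\omega=1$ is at most $\frac12\int_0^1\sqrt{\mathcal I(\omega)}\,d\omega$. Fix a universal $\delta$ that makes this at most $1/2$.

As $n\to\infty$, the law of large numbers shows that the random model lies in $\mathcal M(F)$ with probability tending to one. Its value of $\alpha$ tends in probability to $1/2-\omega\Delta$, where, by (10),

$$\Delta=\tfrac12\sum_kq_kh_k\ge\delta R_r(c)/2688.$$

Suppose that the root mean square error is at most $\Delta/20$ throughout the class. The capped procedure then errs by more than $\Delta/4$ with probability at most $1/25+1/20$. For large $n$, comparing its output with $(1-\Delta)/2$ distinguishes $\omega=0$ from $\omega=1$, with both error probabilities at most $1/10$. This contradicts the total variation bound. □

A capped procedure has at most $20c$ nonempty batches. The same proof therefore gives the lower bound $\kappa R_{\lceil20c\rceil}(c)$ for procedures with no restriction on the number of stages.

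## 4. EXAMPLES

We write $\asymp$ for equality up to positive constant factors.

*Example 4.1.* Let $F(t)=\min(1,At^\beta)$, where $A\ge1$ and $\beta>0$. The bound on the mass within distance $y$ of $x$ is then of order $y^{2\beta}$. The case $\beta=1/2$ is the one implied by a bounded density. Put

$$\sigma_r=1+\beta+\cdots+\beta^{r-1},\qquad\psi_r=\beta\sigma_r.$$

**COROLLARY 4.1.** *For this $F$ and fixed $r$, as $c\to\infty$,*

$$e_r(c,F)\asymp\begin{cases}c^{-1/2},&\psi_r>1,\\ c^{-1/2}\log c,&\psi_r=1,\\ c^{-\psi_r/(1+\psi_r)},&\psi_r<1.\end{cases}$$

*If $\beta=1/2$, then for all $r\ge1$ and $c\ge2$, with constants depending only on $A$,*

$$e_r(c,F)\asymp\frac{2^r}{\sqrt c}\left(c^{1/(2^{r+2}-2)}-1\right). \tag{14}$$

PROOF. Suppose first that $\beta<1$. Then $e^{-1}(1\vee m)^{-\beta}\le\phi(m)\le Am^{-\beta}$. A schedule of cost $s\ge1/2$ satisfies $m_j\le es(1\vee m_{j-1})^\beta$, so $m_r\le(es)^{\sigma_r}$. In particular,

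$$C_r(m)\ge e^{-1}m^{1/\sigma_r},\qquad m\ge1. \tag{15}$$

Conversely, for $s>0$ put $y_0=1$, $y_j=s2^{j-r}y_{j-1}^\beta$, and $m_j=\max_{1\le i\le j}y_i$. Stage $j$ of this schedule costs at most $As2^{j-r}$. Since $\lambda_j\le r-j+1$, the weighted cost is at most $4As$. The endpoint is at least $y_r\ge2^{-\beta/(1-\beta)^2}s^{\sigma_r}$. Hence

$$M_r(s)\ge\kappa_{A,\beta}\,s^{\sigma_r}. \tag{16}$$

Truncating these schedules at $m$ and using (15) shows that $\Lambda$ in (9) can be chosen independently of $r$.

It follows that $u_r(s)\asymp(1\vee s)^{-\psi_r}$ and $s_c\asymp c^{1/(1+\psi_r)}$. Therefore

$$e_r(c,F)\asymp c^{-1/2}\left(1+\int_1^{c^{1/(1+\psi_r)}}s^{-(1+\psi_r)/2}\,ds\right),$$

with constants depending only on $A$ and $\beta$. Evaluating the integral proves both assertions for $\beta<1$.

If $\beta\ge1$ and $r=1$, use $u_1(s)=\phi(s)\asymp(1\vee s)^{-\beta}$. If $\beta\ge1$ and $r\ge2$, the class is contained in the one with $\beta=0.9$, while $R_r(c)\ge c^{-1/2}$ by (4). □

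**Table I. The Effect of Additional Stages**

| Stages $r$ | Canonical rate exactly when $2\beta$ exceeds | Optimal rate for $\beta=1/2$ |
|---|---|---|
| 1 | $2$ | $c^{-1/3}$ |
| 2 | $\sqrt5-1=1.236\ldots$ | $c^{-3/7}$ |
| 3 | $1.087\ldots$ | $c^{-7/15}$ |
| 4 | $1.037\ldots$ | $c^{-15/31}$ |

The ratio of (14) to $c^{-1/2}\log c$ has order $(e^y-1)/y$, where $y=(\log c)/(2^{r+2}-2)$. By the final remark of Section 3, unrestricted sampling cannot improve on $c^{-1/2}\log c$ for this class. Hence $r$ stages match unrestricted sampling up to a constant if and only if $r\ge\log_2\log c-O(1)$.

*Example 4.2.* Suppose that only a bound $\mathbb E[1/\eta(Z)]\le\nu$ is known. By Markov's inequality, A2 holds with $F(t)=\min(1,\nu t)$, for which $\phi(m)\le\nu/m$. By (3), $u_2(s)\le\min(1,4\nu^2/s^2)$. Two stages therefore give root mean square error at most $K\sqrt{\nu/c}$.

One stage cannot do this uniformly. For large $c$, let $F$ have density $1/\log c$ on $[1/c,1]$, with its remaining mass at one. Every model in $\mathcal M(F)$ has $\mathbb E[1/\eta(Z)]\le2$. For $1\le s\le c/2$, we have $\phi(s)\ge(2es\log c)^{-1}$. Thus $s_c\ge c^{1/3}$ and $R_1(c)\ge\kappa\sqrt{\log c/c}$. Under this moment condition, the logarithm in the rate of Lee and Glynn is unavoidable in one stage, and a single pilot run removes it.

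## 5. ESTIMATION METHODOLOGY WITH UNKNOWN RATES

Algorithm 2.1 needs $F$. Without it, we can divide the budget equally among levels and stages, and let the number of survivors determine the schedule. Let $K_r$ be a sufficiently large universal multiple of $r(1+\log r)$.

**Algorithm 5.1**

Step 0. *Initialization.* Input $r$ and $c$. Let $H\ge0$ be the largest integer with $K_r(H+1)4^H\le c$, and put $B=4^H$. If there is no such integer, return zero.

Step 1. *Form the levels.* For $0\le k\le H$, start $n_k=B4^{-k}$ pilot replications and $n_k$ production replications. All run in the same $r$ batches.

Step 2. *Determine the schedules.* Let $N_{k,j}$ be the number of pilots at level $k$ that survive stage $j$, with $N_{k,0}=n_k$. Both groups use as $l_{k,j}$ the least power of two that is at least $2B/(N_{k,j-1}+1)$.

Step 3. *Estimate.* Use the bases $b_0=0$ and $b_k=\max_{i<k}l_{i,r}$. Return the sum over $k$ of the average production output at level $k$.

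**THEOREM 5.1.** *Let $r\ge1$, $c\ge2$, and $\varepsilon\in(0,1)$. Algorithm 5.1 has expected cost at most $c$ on every model. For every $F$ and every model in $\mathcal M(F)$, its output satisfies, with probability at least $1-\varepsilon$,*

$$|\hat\alpha-\alpha|\le K_{r,\varepsilon}\left(\frac{\log c}{c}\int_0^{s_c}u_r(s)\,ds\right)^{1/2}\le K_{r,\varepsilon}\sqrt{\log c}\;R_r(c).$$

PROOF. By (4), $(J^2)'\ge4u_r$, which gives the second inequality. If Step 0 returns zero, the first follows from $\int_0^{s_c}u_r\ge1/4$. Otherwise, fix a level $k$ and suppress its subscript.

Let $\pi_j$ be the probability that an independent replication, following the realized schedule, survives stage $j$. Given the earlier survival history, the surviving pilots have independent and identically distributed outcomes. So $N_j$ is conditionally binomial with parameters $N_{j-1}$ and $\pi_j/\pi_{j-1}$. It follows that $\pi_j/(N_j+1)$ is a supermartingale and $N_j(N_j-1)/\pi_j^2$ is a martingale.

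Since $l_j\le4B/(N_{j-1}+1)$, we have $l_jN_{j-1}\le4B$. The supermartingale gives $\mathbb E[l_jn\pi_{j-1}]\le4B$. Each stage of each level thus has expected cost at most $K(1+\log r)B$, which proves the cost bound.

Apply the maximal inequality to the martingale. For $y\ge1$, with probability at least $1-y^{-2}$,

$$N_j+1\le yn\pi_j+2\le6yn\phi(l_j)+2\qquad\text{for all }j<r.$$

On this event, either $\phi(l_r)\le1/n$, or $l_{j+1}\phi(l_j)\ge4^{k-1}/y$ for all $j<r$. In the latter case, (2) gives $\phi(l_r)\le u_r(4^{k-1}/y)$. Taking $y=4,4^2,\ldots$ yields

$$\mathbb E\phi(l_{k,r})\le\frac1{n_k}+\sum_{i\ge0}16^{-i}u_r(4^{k-2-i}). \tag{17}$$

Put $Q^2=B^{-1}\int_0^{s_B}u_r$. Then $u_r(s_B)=s_B/B\le Q\le1$ and $Q^2\ge1/(4B)$. Let $L$ be the largest integer with $4^L\le2BQ$. We have

$$0\le L\le H,\qquad \frac1{2Q}\le n_L\le\frac2Q,\qquad \int_0^{4^L}u_r\le3BQ^2.$$

By (17), the variable $V=\sum_{k\le L}\phi(l_{k,r})/n_k$ satisfies

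$$\mathbb EV\le\sum_{k\le L}n_k^{-2}+\frac KB\sum_{i\ge0}4^{-i}\int_0^{4^L}u_r\le KQ^2.$$

For $A\ge1$, the event $V\le AQ^2$ therefore has probability at least $1-K/A$. On it, $\phi(b_k)\le n_LV\le2AQ$ for all $k>L$.

Condition on pilots for which this event holds. Proposition 2.2 then applies to the production replications. For an integer $g\ge1$, the sum of the levels up to $\min(H,L+g)$ has bias at most $12AQ$ and variance at most

$$126\Bigl(B^{-1}+4V+2AQ\sum_{L<k\le L+g}4^k/B\Bigr)\le KA4^gQ^2.$$

All later levels return zero, except with probability at most

$$12(r+1)AQ\sum_{k>L+g}n_k\le KrA4^{-g}.$$

Choose $A$, then $g$, and apply Chebyshev's inequality. The error is at most $K_{r,\varepsilon}Q$ with probability at least $1-\varepsilon$. Since $\kappa_rc/\log c\le B\le c$, the theorem follows. □

If $\nu=\mathbb E[1/\eta(Z)]$ is finite, we may take $F$ to be the actual distribution function of $\eta(Z)$. Then $\int_0^\infty u_1=\nu$. Under A1, one stage therefore attains the order $(\nu\log c/c)^{1/2}$ in probability, knowing neither $\nu$ nor the individual rates.

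One might hope that further stages could learn $F$ and remove the logarithm in Theorem 5.1. No fixed number of stages can do so for all $F$.

**THEOREM 5.2.** *Fix $r\ge2$, and let $c$ be sufficiently large. Consider any $r$-stage procedure whose expected cost is at most $c$ on all models satisfying A1. There exist $F$ and a model in $\mathcal M(F)$ on which*

$$\mathbb P\bigl(|\hat\alpha-\alpha|\ge\kappa_r\sqrt{\log c}\;R_r(c)\bigr)\ge\tfrac14.$$

PROOF. Take $x=0$, cap the procedure as in Section 3, and define $\sigma_j$ using $\beta=1/2$. Give each of $n$ equally likely outcomes an independent fair sign and an independent type, equal to $k\ge1$ with probability $2^{-k}$. An outcome of type $k$ returns its sign times $2^k$ with probability $4^{-k}$, and otherwise returns zero. Thus A1 holds and $\eta=4^{-k}/2$.

In *experiment $k$*, all types above $k$ are replaced by $k$. As $n\to\infty$, the resulting model lies in $\mathcal M(F_k)$ with probability tending to one, where

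$$F_k(t)=\min(1,4\sqrt t)\,I(t\ge4^{-k}/2).$$

For $F_k$, we have $\phi(m)\le Km^{-1/2}\exp(-m4^{-k}/4)$. The proof of (16) used only an upper bound on $\phi$, so it applies here. Integrating the resulting bound on $\sqrt{u_r(s)/s}$ over $(0,\infty)$ gives

$$R_r(c)\le K_r2^{-k}\sqrt{P_k/c},\qquad P_k=2^k4^{k/\sigma_r}. \tag{18}$$

Choose constants with $(1+2/\sigma_{r-1})^{-1}<a_0<a_1<(1+2/\sigma_r)^{-1}$. Put $k_0=\lceil a_0\log_2c\rceil$ and $k_1=\lfloor a_1\log_2c\rfloor$. Take $n$ large enough for all the experiments $k_0\le k\le k_1$. Call an outcome *deep* if its type is at least $k_0$. In the *reference run*, deep outcomes always return zero.

Fix the auxiliary randomness and the reference sample sequences of the outcomes other than $i$. Let $m_{i,j}$ be the sample size that $i$ would reach after stage $j$ if it returned only zeros. Its first $m$ reference samples are all zero with probability at least $\kappa(1\vee m)^{-1/2}$. By (1) and (15), its conditional expected cost is at least $\kappa m_{i,j}^{1/\sigma_j}$. Therefore

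$$\sum_i\mathbb Em_{i,j}^{1/\sigma_j}\le Kc,\qquad j=r-1,r. \tag{19}$$

Couple experiment $k$ with the reference run by sharing the auxiliary randomness and the samples of outcomes that are not deep. The runs agree through stage $r-1$ unless some deep outcome $i$ has a nonzero value among its first $m_{i,r-1}$ samples. By (19), this has probability at most

$$2^{1-k_0}\sum_i\mathbb E\min(1,m_{i,r-1}4^{-k_0})\le Kc\,2^{-k_0}4^{-k_0/\sigma_{r-1}}\longrightarrow0.$$

When the runs agree, they request the same final batch.

Let $U_k$ count the outcomes $i$ of type $k$ in experiment $k$ that have a nonzero value among their first $m_{i,r}$ samples. Since $\sigma_r>1$,

$$\sum_k4^{k/\sigma_r}\min(1,m4^{-k})\le K_rm^{1/\sigma_r}.$$

Hence (19) gives $\sum_{k=k_0}^{k_1}P_k\,\mathbb EU_k\le K_rc$. Some $k$ in this range therefore satisfies

$$\mathbb EU_k\le\bar U:=K_rc/(P_k\log c).$$

By the choice of $a_1$, $\bar U\ge1$ for large $c$.

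Now give the signs of type $k$ the mean $h=1/(20\sqrt{\bar U})$ instead of zero. Reveal the auxiliary randomness, the types, the positions of all nonzero samples, the signs of the other types, and the $U_k$ signs just counted. The set of counted outcomes does not depend on the signs of type $k$. The Kullback–Leibler divergence between the two laws of these data is thus at most $h^2\mathbb EU_k\le1/400$.

On the event of agreement, the revealed data determine the run. By Pinsker's inequality, the laws of the two runs are within total variation distance $1/10$ for large $c$. Yet their values of $\alpha$ concentrate, for large $n$, at points separated by

$$h2^{-k}=\kappa_r2^{-k}\sqrt{P_k\log c/c}.$$

Any test between the two laws errs with probability at least $0.45$ under one of them. Allow probability $0.05$ for capping and $0.01$ for atypical models. On some model in $\mathcal M(F_k)$, the original procedure then errs by a quarter of the separation with probability at least $1/4$. Comparison with (18) completes the proof. □

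## 6. CONCLUDING REMARKS

Under A1 and A2, the value of any fixed number of pilot runs is determined by how well $r$ rectangles approximate the integral of $\phi$. Several questions remain.

*Issue 1.* We do not know whether the factor $\sqrt{1+\log r}$ in Theorem 2.1 is needed for irregular $F$. Section 4 removes it for power laws with $\beta<1$.

*Issue 2.* A1 allows Pareto tails of finite variance, but requires a known variance bound. Infinite or unknown variances are not covered.

*Issue 3.* The lower bounds are worst-case statements over classes containing arbitrarily large outcome spaces. Additional structure can give faster rates. Examples are a fixed finite space with known mass function, as in Lee and Glynn [2003], and a smooth density for $\mathbb E(X|Z)$.

*Issue 4.* Our constants were chosen to simplify the proofs, and we report no simulation experiments. Practical versions of the algorithms would need smaller constants.

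## APPENDIX

The first lemma uses the method of Devroye et al. [2016] for combining confidence intervals.

**LEMMA 1.** *Under A1, for each $n\ge1$ there is an estimator satisfying (5).*

PROOF. For $1\le k\le n$, form $k$ blocks of $\lfloor n/k\rfloor\ge n/(2k)$ samples. Let $I_k$ be the closed interval of radius $8\sqrt{k/n}$ around a median of the block means. By Chebyshev's inequality, a block mean is farther than this radius from $\mu$ with probability at most $1/32$. Hence

$$\mathbb P(\mu\notin I_k)\le2^k32^{-k/2}\le e^{-k}.$$

Take the least $k$ for which $\bigcap_{j=k}^nI_j$ is nonempty, and let $\hat\mu$ be the midpoint of this intersection. Obtain $\hat d$ from $\hat\mu$ as $d$ is obtained from $\mu$.

For any $k\le n$, if $\mu\in I_j$ for all $j\ge k$, then $\hat\mu\in I_k$. Thus $\mathbb P((\hat d-d)^2>128k/n)\le2e^{-k}$. This bound is trivial for $k=0$ and for $k>n$. For $y>0$, take $k=\lceil ny^2/128\rceil-1$ to obtain (5). □

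**LEMMA 2.** *Let $Y$ be a standard Brownian motion and $\tau\ge1$ a bounded stopping time. For $p\in\{1,2\}$,*

$$\mathbb E\bigl[\tau^p\cosh(3Y_\tau/\sqrt\tau)\bigr]\le K\,\mathbb E\tau^p.$$

PROOF. Put $f(t,y)=t^p\cosh w$, where $w=3y/\sqrt t$. Then

$$f_t+\tfrac12f_{yy}=t^{p-1}\bigl[(p+\tfrac92)\cosh w-\tfrac w2\sinh w\bigr]\le Kt^{p-1}.$$

Apply Itô's formula from time one. Localization and Fatou's lemma give $\mathbb Ef(\tau,Y_\tau)\le e^{9/2}+K\mathbb E\tau^p$. The result follows because $\tau\ge1$. □
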